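# Single-Snapshot Toeplitz Completion of K Real Sources: An Inner ULA Is Necessary With up to 24K/23 Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—An array with sensors at $0,1,\ldots,K$ can complete its virtual uniform linear array (ULA) by Toeplitz rank minimization, from one noiseless snapshot of any $K$ sources with real amplitudes. We prove that this inner ULA is also necessary, for every array on the half-wavelength grid that starts at the origin and has at most $24K/23$ sensors, whatever its aperture. In this range, unbalanced nested arrays have the largest coarray compatible with the guarantee, up to a factor $47/46$. Two constructions show what more sensors allow. An array of $2K+1$ sensors, no two adjacent, achieves the same guarantee. An array of $2M$ sensors handles about $23M/22$ real sources for large $M$, against $M$ for the balanced nested array, with a hole-free coarray at least as long.**

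***Index Terms*—Sparse arrays, nested arrays, Toeplitz completion, rank minimization, array ambiguities.**

## I. Introduction

Low-rank matrix completion lets a sparse array emulate a much larger ULA from a single snapshot [1], [3]. For the nested array [2] with $2M$ sensors and real source amplitudes, Sarangi, Hücümenoğlu and Pal [1] proved that Toeplitz rank minimization succeeds for all configurations of $K$ sources exactly when $K\le M$. Their sufficiency proof uses only the inner ULA, while their converse uses the arithmetic of the outer sensor positions. This leaves open whether other positions could do the work of the inner ULA. A later analysis covers general geometries in noise, for one source [4].

The closest work on general geometries concerns linear dependence among steering vectors. Ambiguities at roots of unity are classical [5], and further ambiguities of a given array can be found by integer programming [6] or by a Toeplitz rank test [8]. Chen and Vaidyanathan [7] give arithmetic rank conditions, and show that a ULA with more sensors than sources is not required for the manifold matrix to have full column rank. These results do not determine which arrays guarantee completion with a given number of sensors.

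**Our contributions:** We work in the noiseless, real-amplitude model of [1]. We characterize all integer arrays with at most $24K/23$ sensors on which rank minimization succeeds for every $K$ sources: they are exactly those containing $\{0,\ldots,K\}$ (Theorem 1). Hence $K+1$ sensors suffice with this segment, but omitting any of the positions $1,\ldots,K$ costs a number of extra sensors linear in $K$. The linear order is sharp (Theorem 3).

The proof uses a feature of the completion program in [1]: a low-rank Hermitian Toeplitz matrix may contain growing exponentials. We show that $2g$ such exponentials can imitate arbitrary data on $3g$ suitably arranged sensors while being negligible on all earlier ones. We also bound, from both sides, how far the threshold $K=M$ can be raised without adding sensors or shortening the coarray (Corollary 1 and Theorem 4).

**Notations:** $\mathcal T_N(\mathbf u)$ is the Hermitian Toeplitz matrix with first column $\mathbf u=[u(0),\ldots,u(N-1)]^\top$. A sequence is *Hermitian* if $f(-n)=f(n)^*$. A *tone* is a sequence $e^{j\omega n}$ with $\omega$ real. Intervals of positions contain only integers. A *run* of a set is a maximal interval contained in it. We write $h_m(\mathbf w)$ for the coefficient of $z^m$ in $\prod_l(1-w_lz)^{-1}$.

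## II. Problem Formulation

Let $\mathbb S\subseteq[0,N-1]$ be the positions of $P$ sensors in half wavelengths, with $0\in\mathbb S$. Let $1\le K<N$. A signal with $K$ real sources is

$$y(n)=\sum_{k=1}^Kx_ke^{j\omega_kn},\qquad x_k\in\mathbb R\setminus\{0\},\tag{1}$$

with frequencies distinct modulo $2\pi$. Its virtual measurement $\mathbf y_{\rm full}=[y(0),\ldots,y(N-1)]^\top$ satisfies $\operatorname{rank}\mathcal T_N(\mathbf y_{\rm full})=K$. As in [1], consider

$$\min_{\mathbf u}\ \operatorname{rank}\mathcal T_N(\mathbf u)\quad\text{subject to}\quad u(n)=y(n),\ n\in\mathbb S.\tag{P1}$$

We call $\mathbb S$ *$K$-completing* if $\mathbf y_{\rm full}$ is the unique solution of (P1) for every signal (1).

**Key Question:** *How many sensors does a $K$-completing array need if it does not contain $[0,K]$?*

Throughout, we put

$$t=P-K,\qquad \mathbb A=\mathbb S\cup(-\mathbb S),\qquad |\mathbb A|=2K+2t-1.$$

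A nonzero sum of at most $2K$ exponentials $z^n$, with $z\ne0$, cannot vanish at $2K$ consecutive integers. Since $N>K$, this gives the following fact.

**(V)** A nonzero Hermitian sum of at most $2K$ exponentials does not vanish identically on $[0,N-1]$.

## III. Necessity of the Inner ULA for Toeplitz Completion

**Theorem 1:** Suppose $P\le 24K/23$. Then $\mathbb S$ is $K$-completing if and only if $[0,K]\subseteq\mathbb S$.

A wider range is available when most sensors already belong to an inner ULA.

**Theorem 2:** Let $\mathbb S$ consist of $[0,M]$ and at most $(M+1)/5$ sensors at arbitrary integer positions greater than $M+1$. Then $\mathbb S$ is $K$-completing if and only if $K\le M$.

We first show that a $K$-completing array has few runs. We then use the ends of these runs to build a competing solution of (P1).

### A. Constraints From Aliasing

Part (a) below is the root-of-unity argument familiar from [5] and [1].

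**Lemma 1:** Let $\mathbb S$ be $K$-completing.

(a) For every $q\ge1$, the set $\mathbb A$ meets at least $\min(q,2K)$ residue classes modulo $q$. In particular, $t\ge1$.

(b) If $K\ge3$, then $\mathbb S$ has at most $7t$ runs.

(c) If a run $[D,E]$ of $\mathbb S$ has $D\ge1$ and length at least $2t$, then $E\le P-1$.

*Proof:* We begin with the following claim.

$(*)$ No nonzero complex combination of at most $2K$ tones vanishes on $\mathbb A$.

If $f$ were such a combination, then $f(-n)^*$ would also vanish on $\mathbb A$. Taking real or imaginary parts of the coefficients, we may therefore assume they are real. If $f$ has at least $K$ terms, let $y$ consist of $K$ of them. Otherwise, obtain $y$ by adding new sources to $f$ until there are $K$. In both cases $y-f$ is feasible for (P1) and has rank at most $K$. It differs from $y$ by (V), a contradiction.

(a) Suppose $\mathbb A$ meets only $s<\min(q,2K)$ classes. A combination of $s+1$ tones of period $q$ vanishes on $\mathbb A$ under just $s$ linear conditions, contradicting $(*)$. Taking $q\ge2K$ gives $|\mathbb A|\ge2K$, so $t\ge1$.

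(b) Let $q\in\{K,K-1\}$. For any $d$ and any $m\ge2$, the sequence

$$\mathbf 1[n\equiv d\bmod q]\,\big(1-e^{j2\pi(n-d)/(mq)}\big)$$

is a nonzero combination of $2q$ tones. It vanishes at $d$, at $d+mq$, and outside their class. By $(*)$, each class therefore meets $\mathbb A$ either in at least three points, or in exactly two points at distance $q$. In the latter case, call the two points *$q$-partners*.

There are at least $3q-|\mathbb A|$ pairs of $q$-partners. Hence the number of points with both a $K$-partner and a $(K-1)$-partner is at least

$$2(3K-|\mathbb A|)+2(3K-3-|\mathbb A|)-|\mathbb A|=|\mathbb A|-12t.$$

The two partners of such a point are at distance $1$ or $2K-1$.

Different points have different unordered pairs of partners. Otherwise, the two points and their two partners would be exactly the points of $\mathbb A$ in two classes modulo $K$, and also exactly those in two classes modulo $K-1$. The difference of the two periodic indicator functions would vanish on $\mathbb A$. It has at most $2K-1$ tones and nonzero mean $2/K-2/(K-1)$, contradicting $(*)$.

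By (a), $\mathbb A$ meets every class modulo $2K-1$. A class with $s$ points contains at most $s-1$ pairs at distance $2K-1$, so there are at most $|\mathbb A|-(2K-1)=2t$ such pairs. Thus $\mathbb A$ has at least $|\mathbb A|-14t$ adjacent pairs, and hence at most $14t$ runs. If $\mathbb S$ has $R$ runs, then $\mathbb A$ has $2R-1$, so $R\le7t$.

(c) Put $\ell=E-D+1$ and $q=D+E$. The disjoint intervals $[D,E]$ and $[-E,-D]$ occupy the same classes modulo $q$. So $\mathbb A$ meets at most $2P-1-\ell<2K$ classes. By (a), $q\le2P-1-\ell$, which is $E\le P-1$. $\square$

### B. Imitating Outer Sensors With Growing Exponentials

The next lemma is an analogue for the polynomials $h_m$ of a result on power sums by Conca, Singh and Soundararajan [9, Thm. 2.3]. Like their proof, ours bounds the set where the Jacobian loses rank.

**Lemma 2:** Let $1\le m_1<\cdots<m_g$. The polynomials $h_{m_1},\ldots,h_{m_g}$ in $2g$ variables have a common zero in $(\mathbb C\setminus\{0\})^{2g}$ at which their Jacobian has rank $g$.

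*Proof:* We work first in any number $\nu\ge1$ of variables, and show that for $m\ge2$ the gradient of $h_m$ vanishes only at $\mathbf 0$. Put $p(X)=\prod_l(X-w_l)$ and $s=m+\nu-1$. Division gives

$$X^s=p(X)Q(X)+r(X),\qquad Q(X)=\sum_{i=0}^{m-1}h_{m-1-i}(\mathbf w)X^i,$$

with $\deg r<\nu$. Differentiating the generating function of $h_m$ gives $\partial h_m/\partial w_l=Q(w_l)$.

If the gradient vanishes, every root of $p$ has strictly larger multiplicity in $F=pQ=X^s-r$. Then $p$ divides $sF-XF'=Xr'-sr$. This polynomial has degree less than $\nu$, so it is zero. Since $s\ge\nu$, it follows that $r=0$. Hence $p$ divides $X^s$, and $\mathbf w=\mathbf 0$.

Consequently, every nonzero combination $\sum_i\lambda_ih_{m_i}$ has finitely many critical points. If its degree is one, there are none. Otherwise, the leading forms of its partial derivatives have no common zero except $\mathbf 0$, so the critical set has no points at infinity and is finite. Since $[\boldsymbol\lambda]$ ranges over a projective space of dimension $g-1$, the set $\Sigma_\nu$ where the Jacobian has rank less than $g$ has dimension at most $g-1$.

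Let $V_\nu$ be the common zero set. Outside $\Sigma_\nu$, it is empty or a manifold of dimension $\nu-g$. Thus $\dim V_{2g-1}\le g-1$. On the other hand, $V_{2g}$ contains $\mathbf 0$ and is defined by $g$ equations, so $\dim V_{2g}\ge g$. Its intersection with each coordinate hyperplane is a copy of $V_{2g-1}$. These intersections and $\Sigma_{2g}$ therefore cannot cover it. $\square$

We need three definitions.

- A *block of gain $g\ge1$* consists of $2g$ consecutive positions $b,\ldots,b+2g-1$ and any $g$ positions greater than $b+2g$. Its *cost* is $2g$. A singleton is a block of gain $0$ and cost $1$. In both cases, size equals cost plus gain.
- A *tail* $\mathbb W\subseteq\mathbb S\setminus\{0\}$ consists of all sensors beyond some position, partitioned into blocks that each lie entirely to the left of the next. Its cost and gain are the sums over its blocks. It may be empty.
- A *ghost of order $\nu$* is a Hermitian sequence $G(n)+G(-n)^*$, where $G(n)=\sum_{l=1}^{\nu}c_lw_l^n$ and all $|w_l|>1$. Its Toeplitz matrix has rank at most $2\nu$.

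**Lemma 3:** Let $\mathbb W$ be a tail of cost $\nu$. Every Hermitian vector on $\mathbb A$ supported on $\mathbb W\cup(-\mathbb W)$ is a limit of ghosts of order $\nu$, restricted to $\mathbb A$.

*Proof:* Consider first one block $\mathbb B$ and a target $v\in\mathbb C^{\mathbb B}$. We construct a sum $G$ of growing exponentials, as many as the cost of $\mathbb B$, that is arbitrarily close to $v$ on $\mathbb B$ and arbitrarily small at any finitely many earlier positions. By translation, density and scaling, we may assume $\min\mathbb B=0$ and $v(0)=1$. For a singleton, take $G(n)=\Lambda^n$ with $\Lambda$ large.

Otherwise, write $\mathbb B=[0,2g-1]\cup\{2g+m_i\}_{i=1}^g$. For $\mathbf a\in\mathbb C^{2g}$ and $\mathbf w\in(\mathbb C\setminus\{0\})^{2g}$, let $\Gamma_{\mathbf a,\mathbf w}$ be the two-sided solution of the recurrence with characteristic polynomial $p(X)=\prod_l(X-w_l)$ and values $\mathbf a$ on $[0,2g-1]$. For $\mathbf a=\mathbf e_0=(1,0,\ldots,0)$,

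$$\sum_{n\ge0}\Gamma_{\mathbf e_0,\mathbf w}(n)z^n=1-\frac{p(0)z^{2g}}{\prod_l(1-w_lz)},$$

so

$$\Gamma_{\mathbf e_0,\mathbf w}(2g+m)=-p(0)h_m(\mathbf w).\tag{2}$$

Take $\mathbf w^\star$ from Lemma 2. By (2), the map $(\mathbf a,\mathbf w)\mapsto\Gamma_{\mathbf a,\mathbf w}|_{\mathbb B}$ sends $(\mathbf e_0,\mathbf w^\star)$ to $(1,0,\ldots,0)$. Its differential there is onto: $\mathbf a$ controls the first $2g$ coordinates, and $\mathbf w$ controls the last $g$ without changing the first.

As $\Lambda\to\infty$, the vector $(v(n)\Lambda^{-n})_{n\in\mathbb B}$ tends to $(1,0,\ldots,0)$. For large $\Lambda$ it is therefore attained by parameters that tend to $(\mathbf e_0,\mathbf w^\star)$. Then $G(n)=\Lambda^n\Gamma_{\mathbf a,\mathbf w}(n)$ equals $v$ on $\mathbb B$ and tends to zero at every $n<0$. Fix a large $\Lambda$, and perturb $\mathbf w$ slightly to make its entries distinct. Now $G$ is a sum of $2g$ exponentials with bases $\Lambda w_l$ outside the unit circle.

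For a tail, treat the blocks from left to right. On each block, approximate the target minus the sums already chosen, keeping the new sum small at all earlier points of $\mathbb A$. The total $G$ approximates the target on $\mathbb W$ and zero on $\mathbb A\setminus\mathbb W$. Adding $G(-n)^*$ proves the lemma. $\square$

We next turn this approximation into an exact failure of (P1).

**Lemma 4:** Let $\mathbb W$ be a tail of cost $\nu$. Let $f$ be a signal with $r\ge K$ real sources that vanishes on $\mathbb S\setminus\mathbb W$. Let $\kappa$ be the codimension in $\mathbb C^{\mathbb A}$ of the span of $e^{j\omega_kn}$ and $ne^{j\omega_kn}$, taken over the frequencies of $f$. If

$$r+\kappa+2\nu\le2K,\tag{3}$$

then $\mathbb S$ is not $K$-completing.

*Proof:* Tones span $\mathbb C^{\mathbb A}$, so we can complete the given span with $\kappa$ new tones. Append them to $f$ with amplitude zero. Consider $f|_{\mathbb A}$ as a function of all $r+\kappa$ real amplitudes and the $r$ original frequencies.

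Its partial derivatives, $e^{j\omega_kn}$ and $jx_kne^{j\omega_kn}$, are Hermitian and span $\mathbb C^{\mathbb A}$ over $\mathbb C$. Hence they span the Hermitian vectors over $\mathbb R$. Small changes of the parameters therefore reach every Hermitian vector near $f|_{\mathbb A}$.

By Lemma 3, some perturbed signal $\tilde f$ agrees on $\mathbb A$ with a ghost $\psi$ of order $\nu$. Its frequencies are still distinct, and its first $r$ amplitudes are still nonzero. Let $y$ consist of $K$ of these $r$ terms, and put

$$\hat y=y-\tilde f+\psi.$$

Then $\hat y=y$ on $\mathbb S$, and the rank of $\hat y$ is at most $r+\kappa-K+2\nu\le K$. The sum $\psi-\tilde f$ is nonzero, since the bases of $\psi$ lie off the unit circle. By (3) and (V), $\hat y$ and $y$ differ on $[0,N-1]$. $\square$

**Lemma 5:** Suppose $t\ge1$ and $\mathbb S$ has a tail of gain $t$ and cost $\nu$, with $2\nu+t\le K$. Then $\mathbb S$ is not $K$-completing.

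*Proof:* Put $r=2(K-\nu)$, so that $r\ge P$. There are $K-\nu$ sensors outside the tail. With their negatives, they form a set $\mathbb A_0$ of $r-1$ points.

Choose distinct $\omega_1,\ldots,\omega_r$ near zero such that all maximal minors of $[e^{j\omega_kn}]_{n\in\mathbb A_0,\,k\le r}$ are nonzero. This is possible because each minor is a nonzero trigonometric polynomial. The null space is then spanned by a vector with no zero entry. It is invariant under conjugation, since $\mathbb A_0=-\mathbb A_0$, so this vector can be taken real. It defines a signal $f$ with $r$ real sources that vanishes on $\mathbb A_0$.

Consider the successive divided differences of $\omega\mapsto(e^{j\omega n})_{n\in\mathbb A}$ at $\omega_1,\omega_1,\ldots,\omega_r,\omega_r$. They lie in the span appearing in Lemma 4. As the frequencies tend to zero, they tend to $((jn)^i/i!)_{n\in\mathbb A}$ for $0\le i<2r$. These limits span $\mathbb C^{\mathbb A}$, because $2r\ge|\mathbb A|$. Hence $\kappa=0$ for sufficiently small frequencies, and (3) holds with equality. $\square$

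### C. Proofs of Theorems 1 and 2

*Sufficiency:* This is the result of [1], and we include a short argument. Suppose $[0,K]\subseteq\mathbb S$, and let $\mathbf u$ be feasible with rank at most $K$. The leading $(K+1)\times(K+1)$ block of $\mathcal T_N(\mathbf u)$ is observed. It has rank $K$, and its null vector $\mathbf b$ satisfies $\sum_{i=0}^Kb_ie^{-j\omega_ki}=0$ for all $k$. In particular, $b_0\ne0$. The first $K+1$ columns of $\mathcal T_N(\mathbf u)$ are dependent, so $\mathbf b$ annihilates them too. Thus $u$ and $y$ obey the same recurrence with the same initial values, and $\mathbf u=\mathbf y_{\rm full}$.

*Converse for Theorem 2:* Let $K>M$, and let $J$ be the number of outer sensors. Then $t\le J$, and by Lemma 1(a) we may assume $t\ge1$. Form a block from the last $2t$ inner sensors and the first $t$ outer sensors. Make the remaining outer sensors singletons. This tail has gain $t$ and cost $\nu=t+J$. Since $2\nu+t\le5J\le K$, Lemma 5 applies.

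*Converse for Theorem 1:* Suppose $\mathbb S$ is $K$-completing but does not contain $[0,K]$. Then $1\le t\le K/23$, and at least $t$ sensors lie beyond the first run.

We partition the outermost $12t$ sensors into blocks, from left to right. At each step, let $\gamma<t$ be the gain so far. Consider the run containing the leftmost unassigned sensor. Let $a$ be the number of sensors from that one to the end of the run, and let $J$ be the number beyond the run. Put

$$g=\min(\lfloor a/2\rfloor,\ t-\gamma).$$

If $g>J$, stop. Otherwise, make the first $a-2g$ of these $a$ sensors singletons. If $g\ge1$, join the other $2g$ to the next $g$ sensors to form a block. Continue while the gain is less than $t$. There are two cases.

1) *The gain reaches $t$.* Make all remaining sensors singletons. The tail has cost $\nu=11t$, so $2\nu+t=23t\le K$. Lemma 5 gives a contradiction.

2) *The gain stays below $t$.* Each completed step then uses at most $3g+1$ sensors and finishes a run. By Lemma 1(b), these steps use fewer than $10t$ sensors in total. The procedure must therefore stop at a run $[D,E]$ with $J<g$. In particular, $\gamma+J<t$, so this is not the first run, and $D\ge2$.

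Let $\ell$ be the length of this run, and let $R$ be the number of runs to its left. Counting the $12t$ sensors gives

$$12t\le3\gamma+R+\ell+J.\tag{4}$$

Since $R<7t$, we get $\ell>2t$. Lemma 1(c) then gives $E\le P-1$. The interval $[0,E]$ contains $P-J$ sensors, so at most $J$ of its positions are empty. Hence $R\le J$, and (4) now yields $\ell>9t$.

Put $q=D+E=2E+1-\ell$. Since $K\le P-J-1\le E\le P-1$,

$$K\le q<2K-7t.\tag{5}$$

Define

$$f(n)=e^{j\phi}\,\mathbf 1[n\equiv D-1\bmod q]+e^{-j\phi}\,\mathbf 1[n\equiv1-D\bmod q].$$

Its amplitudes at the frequencies $2\pi k/q$ are $(2/q)\cos(\phi-2\pi k(D-1)/q)$. Choose $\phi$ so that none is zero. Then $f$ has $q$ real sources. The two classes meet $[-E,E]$ only at $\pm(D-1)$, and $D-1\notin\mathbb S$. So $f$ vanishes on $\mathbb S\cap[0,E]$.

The span in Lemma 4 consists of all sequences $\alpha(n)+n\beta(n)$ with $\alpha,\beta$ of period $q$. Since $q>E$, each class has at most two points in $[-E,E]$. These sequences can therefore take arbitrary values on $\mathbb A\cap[-E,E]$, and so $\kappa\le2J$.

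Take the last $J$ sensors as a tail of singletons, so that $\nu=J$. By (5), $q+\kappa+2\nu\le q+4J<2K$. Lemma 4 gives a contradiction. $\square$

Theorem 1 limits the coarray size that can accompany a completion guarantee.

**Corollary 1:** If $\mathbb S$ is $K$-completing and $t=P-K\le K/23$, its difference coarray has at most

$$(K+1)t+\binom{t-1}{2}<\frac{47}{46}(K+1)t$$

nonnegative lags. Consequently, every $K$-completing array with $2M$ sensors and at least $M(M+1)$ nonnegative lags has $K<23M/12$.

*Proof:* By Theorem 1, $\mathbb S$ consists of $[0,K]$ and $t-1$ other sensors. The inner, mixed and outer pairs contribute at most $K+1$, $(K+1)(t-1)$ and $\binom{t-1}{2}$ lags, respectively. If $P=2M$ and $K\ge23M/12$, this bound applies with $t\le M/12$ and $K+1\le2M$, and it is less than $M^2$. $\square$

The nested array $[0,K]\cup\{m(K+1)-1\}_{m=2}^t$ has $K+t$ sensors and $(K+1)t$ nonnegative lags. It is therefore within a factor $47/46$ of optimal when $t\le K/23$.

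The competing solution in Lemma 4 may contain growing exponentials, which do not represent physical sources. Our converses thus concern (P1). They do not exclude an estimator that also requires all exponentials to lie on the unit circle.

## IV. Constructions

The first construction shows that Theorem 1 cannot extend to $P=2K+1$.

**Theorem 3:** For any odd $D\ge2K+3$, the array

$$\mathbb S=\{0,2,\ldots,2K\}\cup\{D,D+2,\ldots,D+2K-2\}$$

is $K$-completing. It has $2K+1$ sensors, no two of them adjacent.

*Proof:* We use a classical fact about Hankel matrices [10, Sec. 1.3], stated in Toeplitz form. If $\operatorname{rank}\mathcal T_N(\mathbf u)=s<N$, there is a nonzero $(b_0,\ldots,b_s)$ such that $\sum_ib_iu(n-i)=0$ whenever all the indices lie in $[1-N,N-1]$.

Let $\mathbf u$ be feasible with $s\le K$. Suppose $\mathbf b$ begins with $\alpha$ zeros and ends with $\beta$ zeros. On $[1-N+\beta,N-1-\alpha]$, the sequence $u$ agrees with a two-sided sequence $v$ that obeys a recurrence of order $s-\alpha-\beta$ with nonzero characteristic roots. This interval contains $[-2K,2K]$.

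The difference $f=v-y$ has order at most $2K-\alpha$. It vanishes at the $2K+1$ even integers in $[-2K,2K]$, and hence at all even integers. Thus $f(n)=-(-1)^nf(n)$, so its characteristic roots occur in pairs $\pm z$ of equal multiplicity. Its odd subsequence therefore has order at most $K-\lceil\alpha/2\rceil$.

At most $\lceil\alpha/2\rceil$ odd sensors exceed $N-1-\alpha$. The other odd sensors give at least $K-\lceil\alpha/2\rceil$ consecutive zeros of that subsequence, so $f=0$. Since $v=y$ has minimal order $K$, we obtain $\alpha=\beta=0$ and $\mathbf u=\mathbf y_{\rm full}$. $\square$

The second construction improves on the threshold $K=M$ of [1] with the same number of sensors. It uses subarrays whose periods differ by one, an idea found in Wichmann's rulers [11].

**Theorem 4:** Let $M\ge119$ and $\rho=\lfloor(M-9)/110\rfloor$. There is an array of $2M$ sensors that is $K$-completing for all $K\le M+5\rho$, and whose difference coarray is hole-free with at least $M(M+1)$ nonnegative lags.

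*Proof:* Put

$$L=M+1+5\rho,\quad T=M-1-10\rho,\quad \Delta=L+6\rho,\quad \mu=L+4\rho-1.$$

Then $L\ge4\rho$ and $T\ge2\rho$. Let $\mathbb S$ be the union of

$$\begin{aligned}
\mathbb S_1&=[0,L-1],\\
\mathbb S_2&=\{i\Delta+\mu-\lambda\rho-i:\ 0\le i<\rho,\ \lambda\in\{-2,-1,2\}\},\\
\mathbb S_3&=\{m\Delta+\mu:\ \rho\le m\le T\},\\
\mathbb S_4&=T\Delta+\mu+\big([0,2\rho)\cup[3\rho,4\rho)\big).
\end{aligned}$$

Only $\mathbb S_3$ and $\mathbb S_4$ overlap, in one point. Hence $|\mathbb S|=L+5\rho+T=2M$. The inner ULA $\mathbb S_1$ gives the completion guarantee.

Write each lag as $m\Delta+\delta$ with $-2\rho\le\delta\le\mu$. The following differences are available.

- (i) $\mathbb S_4-\mathbb S_3$ gives $\delta\in[0,2\rho)\cup[3\rho,4\rho)$ for $0\le m\le T-\rho$.
- (ii) $\mathbb S_3-\mathbb S_2$ gives $\delta=\lambda\rho+i$ for $\rho-i\le m\le T-i$. These values of $\delta$ fill $[-2\rho,0)\cup[2\rho,3\rho)$.
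- (iii) $\mathbb S_4-\mathbb S_2$ gives $\delta\in[-2\rho+i,4\rho)$ for $m=T-i$, where $0\le i<\rho$.
- (iv) Subtracting $\mathbb S_1$ from a sensor gives the $L$ consecutive lags ending at that sensor.

First let $\rho\le m\le T$. Family (iv) covers $\delta\ge4\rho$. The other values of $\delta$ are covered by (i) and (ii) when $m\le T-\rho$. When $m>T-\rho$, they are covered by (iii) together with (ii) for $\lambda=-2$. Family (iv) also covers the lags from $T\Delta+\mu$ to the last sensor.

It remains to cover the lags below $\rho\Delta-2\rho$. Family (iv) covers $[0,2\rho)$, and it covers $[i\Delta+2\rho-i,\,(i+1)\Delta-1-i]$ for $0\le i<\rho$. This leaves only $1\le m<\rho$ with $-m<\delta<2\rho-m$. Use (i) if $\delta\ge0$. If $\delta<0$, use (ii) with $\lambda=-1$ and $i=\rho+\delta$.

The coarray is therefore hole-free. Its number of nonnegative lags is

$$T\Delta+\mu+4\rho=M(M+1)+\rho(M-110\rho-8)-1\ge M(M+1).\qquad\square$$

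## V. Conclusion

For integer arrays and noiseless real sources, the fewest sensors with which (P1) can handle every $K$ sources without the segment $[0,K]$ is greater than $24K/23$ and at most $2K+1$. Up to the lower bound, the sufficient condition of [1] is necessary for every geometry. For arrays with $2M$ sensors and a hole-free coarray at least as long as that of the balanced nested array, the best threshold for (P1) lies between $23M/22-6$ and $23M/12$ when $M\ge119$.

We do not claim that these constants are optimal. It remains open whether Theorem 1 holds for all $P\le2K$, a range that would include the converse of [1].
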